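\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\M}{\mathcal M}
\newcommand{\Fish}{\mathcal J}
\newcommand{\eps}{\varepsilon}
\newcommand{\T}{^{\mathsf T}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\frob}[1]{\lVert #1\rVert_{\mathrm F}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\opt}{opt}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
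\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{Aggregate-Width Lower Bounds for Every\\
Differentially Private Mechanism and Every Workload}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let \(A\) be a real workload matrix with \(n\) columns, and let \(D_k\) be the
average distance from its columns to the best \(k\)-dimensional subspace.
Bhowmik and Hasan (arXiv:2607.28703) bound the error of Laplace matrix
mechanisms for prefix sums through the quantity
\((\sum_k k^{-2/3}D_{k-1}^{2/3})^{3/2}\). We prove that this quantity, times
\(c/\eps\), is a lower bound on the Euclidean error of \emph{every} pure
\(\eps\)-differentially private mechanism, for \emph{every} workload. A
companion bound with exponent \(1/2\) holds for expected maximum error, and both
have \((\eps,\delta)\) versions. For workloads with incoherent singular spaces,
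including all convolutions on finite groups, we obtain the Lorentz quasi-norms
\(\ell_{1,2/3}\) and \(\ell_{1,1/2}\) of the singular values as lower bounds.
They exceed the trace-norm bound by up to \(\sqrt{\log n}\) and \(\log n\). The
first is attained for every spectrum, and it determines, up to absolute
constants, the optimal pure-DP error of every cyclic filter whose frequency
response has nonincreasing modulus. The recently established optimal rates for
continual counting hold for every doubly incoherent square matrix with the
spectrum of the prefix matrix. The lower-bound proof uses neither a tree nor a
packing. It extracts a matrix factorization from an arbitrary mechanism and
shows that the costs of different dimension scales add.
\end{abstract}

\section{Introduction}

A workload of linear queries is a matrix \(A\in\R^{m\times n}\), with columns
\(a_1,\ldots,a_n\). A mechanism \(\M\) receives a vector \(x\) of counts and
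estimates \(Ax\) while protecting a unit change in any one count. We consider
two errors:
\begin{equation}
  \err_2(\M)=\sup_x\bigl(\E\norm{\M(x)-Ax}_2^2\bigr)^{1/2},
  \qquad
  \err_\infty(\M)=\sup_x\E\norm{\M(x)-Ax}_\infty .
\end{equation}
Continual counting~\cite{dnpr,css} is the case of the lower-triangular all-ones
matrix \(T_n\).

Bhowmik and Hasan~\cite{bh} determine the order of \(\err_2\) for Laplace matrix
mechanisms on \(T_n\). Their invariant is the profile of aggregate column
widths. With a probability vector \(\mu\) on the columns, these widths are
\begin{equation}
  D_k(A,\mu)=\min_{\dim E\leq k}\ \sum_{i}\mu_i\dist(a_i,E),
\end{equation}
where \(E\) is a linear subspace and the distance is Euclidean. Their argument
sorts the rank-one atoms of a factorization, so it needs a factorization to
start from. Harrison and Leeman~\cite{hl} and Bairaktari, Dahl and
Larsen~\cite{bdl} treat arbitrary mechanisms, but their arguments follow paths
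in a tree of intervals and are specific to \(T_n\).

This paper removes both restrictions. The width profile constrains differential
privacy itself, for all workloads. We also use the cut-norm widths
\begin{equation}
  K_k(A,\nu,\mu)=\inf_{\rank A'\leq k}\
  \max_{y\in\{\pm1\}^m,\ z\in\{\pm1\}^n}\
  \sum_{h,i}\nu_h\mu_i\,y_hz_i\,(A-A')_{hi},
\end{equation}
where \(\nu\) is a probability vector on the rows. Set
\begin{equation}
  W_2(A)=\sup_\mu\Bigl(\sum_{k\geq1}
  \Bigl[\frac{D_{k-1}(A,\mu)}{k}\Bigr]^{2/3}\Bigr)^{3/2},
  \qquad
  W_\infty(A)=\sup_{\nu,\mu}\Bigl(\sum_{k\geq1}
  \Bigl[\frac{K_{k-1}(A,\nu,\mu)}{k}\Bigr]^{1/2}\Bigr)^{2}.
\end{equation}

\subsection{Results}

Inputs range over \(\{0,1,\ldots,2B\}^n\) for an integer \(B\). We assume
throughout that
\begin{equation}
  0<\eps\leq1,\qquad 0\leq\delta\leq c_0\eps,\qquad
  B\geq C_0\,\eps^{-1}\log(n+1),
  \label{eq:standing}
\end{equation}
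for suitable absolute constants \(c_0,C_0>0\). Let \(\opt_2(A)\) and
\(\opt_\infty(A)\) be the infima of the two errors over all
\((\eps,\delta)\)-differentially private mechanisms. Put
\[
  \vartheta=\min\biggl\{1,\sqrt{\frac{\log(\eps/\delta)}{\log(n+1)}}\biggr\},
\]
so that \(\vartheta=1\) under pure privacy.

\begin{theorem}[Width bounds for all mechanisms]
\label{thm:main}
There is an absolute constant \(c>0\) such that every
\(A\in\R^{m\times n}\) satisfies
\begin{equation}
  \opt_2(A)\geq\frac c\eps\,\vartheta\,W_2(A),
  \qquad
  \opt_\infty(A)\geq\frac c\eps
  \max\Bigl\{\vartheta\,W_\infty(A),\ \frac{W_2(A\T)}{\sqrt n}\Bigr\}.
  \label{eq:main}
\end{equation}
\end{theorem}

For many workloads these bounds can be read off the singular values
\(\sigma_1\geq\sigma_2\geq\cdots\). Write
\[
  \norm\sigma_{1,q}=\Bigl(\sum_k\frac{(k\sigma_k)^q}{k}\Bigr)^{1/q}
\]
for the Lorentz quasi-norm; \(q=1\) gives the trace norm. Call \(A\)
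\emph{\(\kappa\)-incoherent} if the orthogonal projection \(\Pi\) onto each
eigenspace of \(A\T A\) with nonzero eigenvalue satisfies
\(\Pi_{ii}\leq\kappa\rank(\Pi)/n\) for all \(i\). Call it \emph{doubly}
\(\kappa\)-incoherent if \(A\T\) is \(\kappa\)-incoherent too. A convolution on
any finite group is doubly \(1\)-incoherent, because these projections commute
with a transitive group of permutations. The singular vectors of \(T_n\) are
sinusoids with entries at most \(2/\sqrt{2n+1}\) in modulus, so \(T_n\) is
doubly \(2\)-incoherent. Its singular values are \(\sigma_k\asymp n/k\).

\begin{theorem}[Spectral form]
\label{thm:spectral}
If \(A\) is \(\kappa\)-incoherent, then
\begin{equation}
  \opt_2(A)\gtrsim_\kappa\frac{\vartheta\,\norm\sigma_{1,2/3}}{\eps\sqrt n}.
  \label{eq:spectral-two}
\end{equation}
If \(A\) is doubly \(\kappa\)-incoherent, then also
\begin{equation}
  \opt_\infty(A)\gtrsim_\kappa
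  \frac{\max\{\vartheta\,\norm\sigma_{1,1/2},\ \norm\sigma_{1,2/3}\}}
  {\eps\sqrt{mn}}.
  \label{eq:spectral-max}
\end{equation}
\end{theorem}

\begin{theorem}[Matching upper bounds]
\label{thm:tight}
In parts (a)--(c), let \(\delta=0\).
\begin{enumerate}[label=(\alph*)]
\item Suppose that the right singular vectors of \(A\), in order, are the real
Fourier basis ordered by frequency. Then, with absolute constants,
\begin{equation}
  \opt_2(A)\asymp\frac{\norm\sigma_{1,2/3}}{\eps\sqrt n},
  \label{eq:law}
\end{equation}
and a Laplace matrix mechanism attains this order. The hypothesis covers every
circulant whose frequency response has nonincreasing modulus on \([0,\pi]\).
\item Equation \eqref{eq:law} also holds for every \(\kappa\)-incoherent \(A\)
with \(k\sigma_k\leq\Lambda\,l\sigma_l\) for all \(k\leq l\leq n\). The
constants depend only on \(\kappa\) and \(\Lambda\).
\item Let \(n=2^J\) and \(A=\sum_{j=0}^J\lambda_j\Pi_j\), where \(\Pi_j\)
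projects onto level \(j\) of the Haar basis and \(2^j\lambda_j\geq0\) is
nonincreasing. Then \(\opt_\infty(A)\asymp\norm\sigma_{1,1/2}/(\eps n)\).
\item Let \(A\in\R^{n\times n}\) be doubly \(O(1)\)-incoherent with
\(\sigma_k\asymp n/k\). For every \(\delta\) allowed by \eqref{eq:standing},
\[
  \frac{\opt_2(A)^2}{n}\asymp\frac{\vartheta^2\log^3(n+1)}{\eps^2},
  \qquad
  \opt_\infty(A)\asymp\frac{\vartheta\log^2(n+1)}{\eps}.
\]
\end{enumerate}
\end{theorem}

Part (a) places no condition on the singular values. Under pure privacy,
\eqref{eq:spectral-two} is therefore the largest lower bound in terms of the
spectrum that holds for all incoherent workloads, up to a constant factor.
Part (d) shows that the rates for continual counting do not depend on the order
structure of time.

The lower bounds come from a structural statement. For a matrix \(V\) with
columns \(v_i\), define
\begin{equation}
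  s_k(V,\mu)=\min_{\dim\mathcal N<k}\
  \max_{z\perp\mathcal N,\ \norm z_2\leq1}\ \sum_i\mu_i|\ip{v_i}z|,
  \qquad
  S(V,\mu)=\sum_{j\geq0}2^{j/2}s_{2^j}(V,\mu),
  \label{eq:S}
\end{equation}
and \(S(V)=\sup_\mu S(V,\mu)\). One may think of \(S(V)\) as the sum of the
Euclidean sensitivities of \(V\) over dyadic dimension scales. A random vector
\(N\) is \emph{admissible} for \(A\) if \(x\mapsto Ax+N\) is
\((3\eps,2\delta)\)-differentially private. Every private mechanism yields such
a vector of comparable size (Lemma~\ref{lem:reduction}).

\begin{theorem}[Every private noise yields a factorization]
\label{thm:factor}
Let \(N\) be admissible for \(A\neq0\), with finite second moments. There is a
factorization \(A=LR\) such that, for an absolute constant \(C\),
\begin{align}
  \norm R_{1\to2}&\leq\eps,
  &S(R)&\leq C\eps/\vartheta,\\
  \frob L&\leq C\bigl(\E\norm N_2^2\bigr)^{1/2},
  &S(L\T)&\leq C\bigl(\E\norm N_\infty^2\bigr)^{1/2}.
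\end{align}
\end{theorem}

\subsection{The baseline}

The factorization lower bounds of~\cite{li-miklau,enu,huu} correspond to the
left column of Theorem~\ref{thm:factor}. Their spectral form is
\(\opt_2(A)\gtrsim\norm\sigma_{1,1}/(\eps\sqrt n)\). That bound does not
distinguish pure from approximate privacy, or maximum from average error. For
doubly incoherent workloads, Theorem~\ref{thm:spectral} supplies the other three
entries of the following table.

\begin{center}
\begin{tabular}{lcc}
\toprule
Lower bound on & \(\delta=c_0\eps\) & \(\delta=0\)\\
\midrule
\(\eps\sqrt n\,\opt_2(A)\)
 & \(\norm\sigma_{1,1}\) (known) & \(\norm\sigma_{1,2/3}\)\\
\(\eps\sqrt{mn}\,\opt_\infty(A)\)
 & \(\norm\sigma_{1,2/3}\) & \(\norm\sigma_{1,1/2}\)\\
\bottomrule
\end{tabular}
\end{center}

When \(\sigma_k\asymp n/k\) we have
\(\norm\sigma_{1,q}\asymp n\log^{1/q}(n+1)\). The table then gives the
exponents \(1,\frac32,\frac32,2\) known for continual
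counting~\cite{huu,bdl,hl}.

\subsection{Proof architecture}

We first replace the mechanism by additive noise
(Appendix~\ref{app:reduction}). We add a Gaussian to that noise, call the sum
\(Y\), and study the relative entropy between \(Y+u\) and \(Y\). For small \(u\)
it is close to the quadratic form given by the Fisher information. Using only
small \(u\) leads to the baseline.

The central step shows that the quadratic approximation remains valid, on
average over the columns, for certain shifts of length up to order
\(\sqrt{\log n}\) (Appendix~\ref{app:shifts}). These shifts have one bounded
component in each of several orthogonal subspaces of dimension about \(2^j\).
An interaction between scales is a third derivative. By symmetry of that
derivative we can use the small dimension of the coarsest scale \(p\) together
with the spread of the columns in the finest scale \(q\). This gains a factor
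\(2^{-(q-p)/2}\), which outweighs the cost of changing measure across the
scales in between.

We then choose the Gaussian covariance by minimizing an entropy functional, so
that the Fisher information becomes a fixed multiple of the identity
(Appendix~\ref{app:factor}). In that position the same estimate bounds \(S(R)\)
by privacy and \(S(L\T)\) by accuracy. H\"older's inequality produces the
exponents \(2/3\) and \(1/2\) (Appendix~\ref{app:lower}). The upper bounds are
in Appendix~\ref{app:upper}.

\subsection{Claim boundary}

The lower bounds allow biased, nonlinear, data-dependent and offline
mechanisms. They are tight on the classes in Theorem~\ref{thm:tight}, but not
for every workload (Remark~\ref{rem:not-tight}). The rates for \(T_n\) itself
belong to~\cite{huu,bdl,hl}. All statements concern orders of magnitude. The
constants are poor, and the proof takes \(c_0=e^{-200}\).

\section{Related work and positioning}

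\paragraph{Laplace matrix mechanisms.}
Arkhipov and Kalinin~\cite{ak} prove that binary factorizations of \(T_n\) have
mean squared error \(\Omega(\eps^{-2}\log^3n)\). Bhowmik and Hasan~\cite{bh}
prove this for all real factorizations; see also Lin, Mirrokni and
Woodruff~\cite{lmw}. The argument of~\cite{bh} passes through the
\(2/3\)-nuclear quasi-norm and the approximation spaces of Pietsch and
Hinrichs--Pietsch~\cite{pietsch,hp}. Its generic steps apply to any matrix, and
for uniform \(\mu\) they give the first bound in \eqref{eq:main} for Laplace
matrix mechanisms. Theorem~\ref{thm:main} extends that bound to all mechanisms.

\paragraph{Arbitrary mechanisms for continual counting.}
Henzinger, Upadhyay and Upadhyay~\cite{huu} determine the mean squared error for
fixed approximate-privacy parameters. Bairaktari, Dahl and Larsen~\cite{bdl}
determine the expected maximum error for fixed parameters, both approximate and
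pure. Harrison and Leeman~\cite{hl} determine both errors for
\(0\leq\eps\leq1\) and \(0\leq\delta\leq1/4\). The last two papers are the
closest predecessors of this one. They show that noise and evidence accumulate
across the levels of a tree. Here subspaces constructed from an arbitrary
matrix take the place of those levels.

\paragraph{General workloads and convolutions.}
Hardt and Talwar~\cite{ht}, Bhaskara et al.~\cite{bdkt}, and Nikolov, Talwar and
Zhang~\cite{ntz} determine the optimal Euclidean error of a general workload up
to polylogarithmic factors, using volume and discrepancy. Edmonds, Nikolov and
Ullman~\cite{enu} show that factorization norms govern approximate privacy.
Fawaz, Muthukrishnan and Nikolov~\cite{fmn} give an approximately private
convolution mechanism whose error is proportional to the \(\ell_1\) norm of the
Fourier coefficients. For the filters it covers, \eqref{eq:law} identifies
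\(\ell_{1,2/3}\) as the pure-privacy counterpart of that norm.

\section{Preliminaries}

Logarithms are natural unless a base is shown, and \(\log(\eps/0)=\infty\). We
write \(|v|\) for the Euclidean norm, \(\norm R_{1\to2}\) for the largest
Euclidean column norm, and \(\norm L_{2\to\infty}\) for the largest Euclidean
row norm. The letters \(c,C\) denote positive absolute constants that may change
from line to line.

\subsection{Differential privacy and admissible noise}

A mechanism is \((\eps,\delta)\)-differentially private if
\(\Pr[\M(x)\in\mathcal E]\leq e^\eps\Pr[\M(x')\in\mathcal E]+\delta\) for all
measurable \(\mathcal E\) and all inputs with \(\norm{x-x'}_1\leq1\).

\begin{definition}[Admissible noise]
A random vector \(N\in\R^m\) is admissible for \(A\) if, for all \(i\), both
signs and all measurable \(\mathcal E\),
\begin{equation}
  \Pr[N\in\mathcal E]\leq e^{3\eps}\Pr[N\pm a_i\in\mathcal E]+2\delta .
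  \label{eq:admissible}
\end{equation}
\end{definition}

Admissibility is preserved by adding an independent vector to \(N\), and by
applying one linear map to both \(N\) and the columns.

\subsection{Gaussian smoothing}
\label{sec:smoothing}

Let \(Z\in\R^m\) have finite second moments. Let \(G\) be an independent
standard Gaussian vector, and let \(e^{-\phi}\) be the density of \(Y=Z+G\). Up
to an additive constant,
\[
  \phi(y)=\tfrac12|y|^2-\Psi(y),
  \qquad
  \Psi(y)=\log\E\,e^{\ip Zy-|Z|^2/2}.
\]
The function \(\Psi\) is smooth and convex, and lies between an affine function
and \(|y|^2/2\). Hence \(\nabla\phi\) grows at most linearly, which justifies
the differentiations under expectations below. Direct differentiation gives
\begin{equation}
  \nabla^2\phi\preceq I,\qquad
  \nabla\phi(Y)=\E[G\mid Y],\qquad
  Y-\nabla\phi(Y)=\E[Z\mid Y].
  \label{eq:tweedie}
\end{equation}
The Fisher information matrix of \(Y\) is
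\(\Fish=\E[\nabla\phi(Y)\nabla\phi(Y)\T]=\E[\nabla\phi(Y)G\T]\). Since
\(G-\nabla\phi(Y)=\E[Z\mid Y]-Z\), we have
\begin{equation}
  0\preceq I-\Fish=\Cov\bigl(G-\nabla\phi(Y)\bigr)\preceq\Cov(Z).
  \label{eq:mmse}
\end{equation}

Define \(F(u)=\E\phi(Y+u)\), so that \(F(u)-F(0)\) is the relative entropy of
\(Y+u\) with respect to \(Y\). The Gaussian likelihood ratio
\(w_u=e^{\ip uG-|u|^2/2}\) satisfies \(\E w_u=1\), \(\E[w_uG]=u\) and
\(\E[w_uw_{u'}]=e^{\ip u{u'}}\). A change of measure gives
\begin{equation}
  \nabla F(u)=\E[w_u\nabla\phi(Y)],\qquad
  \nabla F(0)=0,\qquad
  \nabla^2F(0)=\Fish .
  \label{eq:F}
\end{equation}

\subsection{Two cited results}

The first is the multivariate de Bruijn identity~\cite{pv}. If \(N\) has finite
second moments and is independent of \(G\), then the differential entropy
\(\Ent(N+Q^{1/2}G)\) is differentiable in \(Q\succ0\). Its gradient is half the
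Fisher information matrix of \(N+Q^{1/2}G\).

The second is Grothendieck's inequality~\cite{pisier}. For a real matrix \(M\)
and vectors \(y_h,x_i\) in a Euclidean unit ball,
\[
  \sum_{h,i}M_{hi}\ip{y_h}{x_i}
  \leq2\max_{y\in\{\pm1\}^m,\ z\in\{\pm1\}^n}y\T Mz .
\]

\section{Interpretation and limitations}

\subsection{What the exponents say}

Let \(b_j=2^j\sigma_{2^j}/\sqrt{mn}\). Imagine releasing each dyadic block of
the spectrum separately, with budget \(\eps_j\) and per-query error
\(b_j/\eps_j\). Budgets combine in \(\ell_1\) under pure privacy and in
\(\ell_2\) under approximate privacy. Errors combine in \(\ell_2\) for a typical
query and can combine in \(\ell_1\) for the worst one. Optimizing the budgets in
the four cases gives the \(\ell_1\), \(\ell_{2/3}\), \(\ell_{2/3}\) and
\(\ell_{1/2}\) quasi-norms of \((b_j)\). Theorem~\ref{thm:spectral} says that no
mechanism improves on this accounting by more than a constant, however it
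couples the blocks.

The price of pure privacy can lie strictly between \(1\) and \(\sqrt{\log n}\).
Take \(\sigma_k=(n/k)\log^{-\beta}(k+1)\) with \(\beta>1\) in
Theorem~\ref{thm:tight}(a). The trace norm is \(O(n)\), so Gaussian noise gives
\(\err_2/\sqrt n=O_{\eps,\delta,\beta}(1)\). Under pure privacy, as
\(n\to\infty\),
\[
  \frac{\eps\opt_2(A)}{\sqrt n}\asymp_\beta
  \begin{cases}
    (\log n)^{3/2-\beta},&1<\beta<3/2,\\
    (\log\log n)^{3/2},&\beta=3/2,\\
    1,&\beta>3/2.
  \end{cases}
\]

\subsection{Workload and input scope}

\begin{remark}[Incoherence is needed for the spectral form]
Let \(A\) be the direct sum over \(1\leq j\leq J\) of the matrices
\(2^{-j/2}I_{2^j}\otimes\mathbf 1_{2^{J-j}}\T\). Then \(n=J2^J\) and
\(\norm\sigma_{1,2/3}/\sqrt n\asymp J\). Laplace noise on the disjoint bin counts
has \(\err_2=\sqrt{2J}/\eps\). So singular values cannot replace aggregate widths
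in Theorem~\ref{thm:main}.
\end{remark}

\begin{remark}[Widths do not subsume volume]
\label{rem:not-tight}
If the columns of \(A\) are all \(2^m\) sign vectors, then \(W_2(A)=O(m)\),
whereas the pure-DP error has order \(m^{3/2}/\eps\)~\cite{ht}. The volume bound
can be large at a single scale. The width bound measures accumulation across
scales.
\end{remark}

\begin{remark}[Input domain]
The lower bounds hold on any domain containing \(\{0,\ldots,2B\}^n\), and the
upper bounds hold for unbounded counts. For \(T_n\) one can pass to binary
streams of length \(4Bn\). Write each count in unary on \(2B\) positions, append
\(2B\) zeros, and average the outputs over those zeros. This at most doubles the
mean squared error and does not increase \(\err_\infty\). It does not cover the
whole parameter range of~\cite{hl}.
\end{remark}

\subsection{Attribution}

The aggregate widths, their weighting at exponent \(2/3\), and the use of
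H\"older's inequality at that exponent come from~\cite{bh}. The numbers \(s_k\)
are the Gelfand numbers of \(V\T:\ell_2\to L_1(\mu)\). The reduction to additive
noise follows~\cite{bdkt}. The weights \(\omega_j\) in
Appendix~\ref{app:shifts} are frequency envelopes in the sense of
Tao~\cite{tao}. Proposition~\ref{prop:shifts}(b) is a second-moment estimate of
the kind used for multiplicative chaos~\cite{kahane-chaos}. The bounds on \(S\)
resemble the Paley--Zygmund necessary condition for a random Fourier series to
be bounded~\cite{kahane-book}, although no independence is available here.

Trees with unequal budgets~\cite{cormode} and Haar mechanisms~\cite{xwg} are
standard. Other ways of obtaining pure privacy through added randomness appear
in~\cite{purify,zou}. The mechanisms of Appendix~\ref{app:upper} are included to
establish tightness, and no priority is claimed for them.

\section{Conclusion}

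The width obstruction found for Laplace factorizations of the prefix matrix
holds for all private mechanisms and all workloads. Together with its cut-norm
companion, it gives lower bounds that register both pure privacy and maximum
error. For incoherent workloads these are Lorentz quasi-norms of the spectrum,
and they are sharp on the classes in Theorem~\ref{thm:tight}. It remains open to
combine widths and volume in an explicit formula that is tight for every
convolution.

\appendix

\section{From mechanisms to admissible noise}
\label{app:reduction}

\begin{lemma}[Reduction]
\label{lem:reduction}
Let \(A\neq0\) and \(p\in\{2,\infty\}\), and let \(\M\) be
\((\eps,\delta)\)-differentially private with \(\err_p(\M)<\infty\). There is an
admissible \(N\) with
\[
  \bigl(\E\norm N_p^2\bigr)^{1/2}\leq21\bigl(\err_p(\M)+\zeta_p\bigr),
  \qquad
  \zeta_p=\sqrt2\,n\,\eps^{-1}e^{-\eps B/2}\max_i\norm{a_i}_p .
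\]
\end{lemma}

\begin{proof}
Let \(X\in\mathbb Z^n\) have independent coordinates with
\(\Pr[X_i=B+k]\propto e^{-\eps|k|}\). Let \(\bar X\) be \(X\) with each
coordinate clipped to \([0,2B]\), and put \(N=\M(\bar X)-AX\). Replacing \(x\)
by \(x\pm e_i\) changes its probability by a factor of at most \(e^\eps\), and
moves its clipped version by at most one unit. Summing over \(x\) gives
\begin{equation}
  \Pr[N\in\mathcal E]\leq e^{2\eps}\Pr[N\pm a_i\in\mathcal E]+\delta .
  \label{eq:shift}
\end{equation}
Also \(\E(X_i-\bar X_i)^2=e^{-\eps B}\E(X_i-B)^2\leq2\eps^{-2}e^{-\eps B}\), so
\((\E\norm{A(X-\bar X)}_p^2)^{1/2}\leq\zeta_p\). This proves the case \(p=2\).

For \(p=\infty\) we have
\(\varrho:=\E\norm N_\infty\leq\err_\infty(\M)+\zeta_\infty\), and we must pass
to a second moment. Apply \eqref{eq:shift} repeatedly,
\(k=\lceil1/\eps\rceil\leq2/\eps\) times, to the ball of radius \(2\varrho\):
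\[
  \Pr[\norm{N+ka_i}_\infty\leq2\varrho]
  \geq\tfrac12e^{-4}-k\delta\geq\tfrac1{200}.
\]
Hence \(k\norm{a_i}_\infty-2\varrho\leq200\varrho\), and so
\(\norm{a_i}_\infty\leq202\,\eps\varrho\). In particular \(\varrho>0\).

Reweight the law of \(N\) by \(g(z)=(1+\norm z_\infty/(202\varrho))^{-1}\). We
have \(0<g\leq1\) and \(g(z\pm a_i)\leq e^\eps g(z)\), and Jensen's inequality
gives \(\E g(N)\geq1/2\). By integration over level sets, \eqref{eq:shift} holds
for \([0,1]\)-valued functions as well as for indicators. Applying it to
\(g\mathbf 1_{\mathcal E}\) shows that the reweighted law satisfies
\eqref{eq:admissible}. Its second moment is at most
\(2\E[g(N)\norm N_\infty^2]\leq404\varrho^2\).
\end{proof}

\section{Dimension scales and test shifts}
\label{app:shifts}

Fix a matrix \(V\) with columns in \(\R^m\) and a probability vector \(\mu\).
Let \(v\) be a column drawn from \(\mu\), and write \(\E_\mu\) for expectation
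over \(v\). Abbreviate \(s_k=s_k(V,\mu)\) and \(S=S(V,\mu)\), and assume
\(S>0\).

\subsection{Orthogonal scales}

\begin{lemma}[Scale decomposition]
\label{lem:scales}
There are mutually orthogonal subspaces \(E_0,\ldots,E_{J-1}\), with
\(J\leq\log_2(2\rank V)\) and \(\dim E_j\leq3\cdot2^j\), that have the following
properties. Let \(P_j\) be the orthogonal projection onto \(E_j\), and put
\(v^j=P_jv\). Then \(v=\sum_jv^j\) almost surely, and
\begin{gather}
  \E_\mu|\ip{v^j}z|\leq s_{2^j}|P_jz|\qquad\text{for every vector }z,
  \label{eq:spread}\\
  \E_\mu|Hv^j|\leq\sqrt{\pi/2}\ s_{2^j}\frob{HP_j}
  \qquad\text{for every matrix }H,
  \label{eq:spread-matrix}\\
  S/5\leq\sum_j\E_\mu|v^j|\leq3S.
  \label{eq:mass}
\end{gather}
\end{lemma}

\begin{proof}
Let \(J\) be least with \(s_{2^J}=0\); then \(2^{J-1}\leq\rank V\). Let
\(\mathcal N_j\) attain the minimum defining \(s_{2^j}\), so that
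\(\dim\mathcal N_j<2^j\). We build nested subspaces
\(\mathcal U_j\supseteq\mathcal N_j\) with \(\dim\mathcal U_j\leq3(2^j-1)\),
starting from \(\mathcal U_0=\{0\}\).

Given \(\mathcal U_j\), choose \(z_1,\ldots,z_{2^j}\) in turn. Each maximizes
\(\E_\mu|\ip vz|\) over the unit vectors orthogonal to \(\mathcal U_j\) and to
the earlier choices; take \(z=0\) if there is no such vector. Fewer than
\(2^{j+2}\) linear constraints are imposed, so every choice has value at least
\(s_{2^{j+2}}\). Put
\[
  \mathcal U_{j+1}=\mathcal U_j+\operatorname{span}\{z_1,\ldots,z_{2^j}\}
  +\mathcal N_{j+1},
  \qquad
  E_j=\mathcal U_{j+1}\cap\mathcal U_j^\perp .
\]
The dimension bounds follow. Since \(s_{2^J}=0\), almost surely
\(v\in\mathcal N_J\subseteq\mathcal U_J\). Since \(E_j\perp\mathcal N_j\), we
have \eqref{eq:spread}. For a standard Gaussian vector \(g\),
\(|Hv^j|=\sqrt{\pi/2}\,\E_g|\ip{v^j}{H\T g}|\). Applying \eqref{eq:spread} and
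\(\E_g|P_jH\T g|\leq\frob{HP_j}\) gives \eqref{eq:spread-matrix}.

Taking \(H=I\) gives the upper bound in \eqref{eq:mass}. For the lower bound,
\(|v^j|\geq2^{-j/2}\sum_l|\ip v{z_l}|\) implies
\(\E_\mu|v^j|\geq2^{j/2}s_{2^{j+2}}\). The very first choice is unconstrained,
so \(\E_\mu|v^0|\geq s_1\). Therefore
\[
  S\leq3s_1+2\sum_{j\geq0}2^{j/2}s_{2^{j+2}}\leq5\sum_j\E_\mu|v^j|.
  \qedhere
\]
\end{proof}

\subsection{Third derivatives}

\begin{lemma}[Third derivatives with one direction in a subspace]
\label{lem:third}
Let \(F\) be as in Section~\ref{sec:smoothing}. For every subspace \(E\) there
is a matrix \(H\) with \(\frob H^2\leq8\dim E\) such that
\[
  \bigl|\nabla^3F(x)[z,z',z'']\bigr|\leq e^{|x|^2}\,|z|\,|z'|\,|Hz''|
  \qquad(z\in E;\ x,z',z''\in\R^m).
\]
\end{lemma}

\begin{proof}
Write \(G=\Gamma+\Gamma'\), with independent summands of law \(N(0,I/2)\). Put
\(\phi_0(y)=\E\phi(y+Z)\) and \(\Phi(y)=\E\phi_0(y+\Gamma')\). Then
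\(F(x)=\E\Phi(x+\Gamma)\). For a function \(f\) of polynomial growth, Bessel's
inequality for the Hermite polynomials of degree two reads
\[
  \frob{\nabla_y^2\,\E f(y+\Gamma')}^2\leq8\,\E f(y+\Gamma')^2 .
\]
Take \(f=\partial_z\phi_0\) with \(|z|=1\), and average over \(y=\Gamma\).
Jensen's inequality and \(\Fish\preceq I\) give
\begin{equation}
  \E\frob{\nabla^2\partial_z\Phi(\Gamma)}^2
  \leq8\,\E(\partial_z\phi_0(G))^2
  \leq8\,\E(\partial_z\phi(Y))^2\leq8 .
  \label{eq:bessel}
\end{equation}
Let \((z_l)\) be an orthonormal basis of \(E\). Define \(H\succeq0\) through the
quadratic form
\[
  |Hz''|^2=\sum_l\E\bigl|\nabla^3\Phi(\Gamma)[z_l,\,\cdot\,,z'']\bigr|^2 .
\]
By \eqref{eq:bessel}, \(\frob H^2\leq8\dim E\). The density of \(x+\Gamma\) with
respect to the law of \(\Gamma\) has \(L_2\) norm \(e^{|x|^2}\). By
Cauchy--Schwarz,
\[
  \bigl|\nabla^3F(x)[z,z',z'']\bigr|
  \leq e^{|x|^2}\bigl(\E\,\nabla^3\Phi(\Gamma)[z,z',z'']^2\bigr)^{1/2}
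  \leq e^{|x|^2}|z|\,|z'|\,|Hz''| .
  \qedhere
\]
\end{proof}

\subsection{Test shifts}

\begin{proposition}[Long shifts with a quadratic response]
\label{prop:shifts}
For \(0<\alpha\leq1/4\), one can assign a vector \(u=u(v)\) to each column \(v\)
so that:
\begin{enumerate}[label=(\alph*)]
\item \(|u|^2\leq\alpha^2\log_2(2\rank V)\);
\item \(\E e^{\ip u{u'}}\leq2\), where \(u'\) is an independent copy of \(u\);
\item \(\E_\mu\ip vu\geq c\,\alpha S\);
\item for every \(Z\) with finite second moments, the associated \(F\) and
\(\Fish\) satisfy
\[
  \E_\mu\bigl|\ip v{\nabla F(u)-\Fish u}\bigr|\leq C\alpha^2S .
\]
\end{enumerate}
\end{proposition}

\begin{proof}
Use Lemma~\ref{lem:scales}, and define
\[
  \omega_j=2^{-j/8}S+\sum_l2^{-|j-l|/8}|v^l|,\qquad
  \hat v^j=\frac{v^j}{\omega_j},\qquad
  u=\alpha\sum_{j<J}\hat v^j .
\]
Then
\begin{equation}
  |\hat v^j|\leq1,\qquad
  \omega_j\leq2^{|j-l|/8}\omega_l,\qquad
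  \E_\mu\sum_j\omega_j\leq CS,\qquad
  e^{\alpha^2}\leq2^{1/8},
  \label{eq:envelope}
\end{equation}
where the third bound uses \eqref{eq:mass}. Part (a) follows by orthogonality.

For (b), let \(v'\) be an independent copy of \(v\). Condition on \(v'\) and use
\eqref{eq:spread}:
\[
  \E|\ip{\hat v^j}{\hat v'^j}|\leq\frac{s_{2^j}}{2^{-j/8}S}\leq2^{-3j/8}.
\]
Add the terms of \(\ip u{u'}=\alpha^2\sum_j\ip{\hat v^j}{\hat v'^j}\) one at a
time. The mean value theorem gives
\[
  \E e^{\ip u{u'}}
  \leq1+\alpha^2\sum_je^{\alpha^2(j+1)}2^{-3j/8}
  \leq1+\frac{2^{1/8}}{16(1-2^{-1/4})}<2 .
\]

For (c), Cauchy--Schwarz, \eqref{eq:mass} and \eqref{eq:envelope} give
\[
  \E_\mu\ip vu=\alpha\,\E_\mu\sum_j\frac{|v^j|^2}{\omega_j}
  \geq\alpha\,\frac{(\E_\mu\sum_j|v^j|)^2}{\E_\mu\sum_j\omega_j}
  \geq c\,\alpha S .
\]

For (d), let \(H_p\) be the matrix of Lemma~\ref{lem:third} for the subspace
\(E_p\). It does not depend on the sampled column, and
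\(\frob{H_p}^2\leq24\cdot2^p\). Fix \(v\) and a scale \(j\), and put
\(f(x)=\ip{v^j}{\nabla F(x)-\Fish x}\). By \eqref{eq:F},
\[
  f(0)=0,\qquad\nabla f(0)=0,\qquad
  \nabla^2f(x)=\nabla^3F(x)[v^j,\cdot,\cdot].
\]
Let \(u_{l,r}=\alpha\sum_{i=l}^r\hat v^i\), with \(u_{l,r}=0\) when \(l>r\).
Telescoping first in \(l\) and then in \(r\) gives
\[
  f(u)=\sum_{0\leq l\leq r<J}\Delta_{jlr},\qquad
  \Delta_{jlr}=f(u_{l,r})-f(u_{l+1,r})-f(u_{l,r-1})+f(u_{l+1,r-1}).
\]
For \(l<r\),
\[
  \Delta_{jlr}=\alpha^2\omega_j\int_0^1\!\!\int_0^1
  \nabla^3F\bigl(u_{l+1,r-1}+\tau\alpha\hat v^l+\tau'\alpha\hat v^r\bigr)
  [\hat v^j,\hat v^l,\hat v^r]\,d\tau\,d\tau' .
\]
For \(l=r\), Taylor's formula gives
\[
  \Delta_{jll}=f(\alpha\hat v^l)=\alpha^2\omega_j\int_0^1(1-\tau)\,
  \nabla^3F(\tau\alpha\hat v^l)[\hat v^j,\hat v^l,\hat v^l]\,d\tau .
\]
In both cases the derivative is evaluated at points \(x\) with
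\(|x|^2\leq\alpha^2(r-l+1)\).

Let \(p\) and \(q\) be the least and greatest of \(j,l,r\). The tensor
\(\nabla^3F\) is symmetric, so we may apply Lemma~\ref{lem:third} with
\(z=\hat v^p\), with \(z''=\hat v^q\), and with the remaining vector as \(z'\).
Using \eqref{eq:envelope}, we get
\[
  |\Delta_{jlr}|
  \leq\alpha^2e^{\alpha^2(q-p+1)}\,\frac{\omega_j}{\omega_q}\,|H_pv^q|
  \leq2\alpha^2\,2^{(q-p)/4}\,|H_pv^q| .
\]
By \eqref{eq:spread-matrix}, \(\E_\mu|H_pv^q|\leq C2^{p/2}s_{2^q}\). At most
\(3(q-p+1)\) triples \((j,l,r)\) with \(l\leq r\) have given extremes \(p,q\).
Summing over all triples,
\[
  \E_\mu\bigl|\ip v{\nabla F(u)-\Fish u}\bigr|
  \leq C\alpha^2\sum_q2^{q/2}s_{2^q}\sum_{p\leq q}(q-p+1)2^{-(q-p)/4}
  \leq C\alpha^2S .
  \qedhere
\]
\end{proof}

\section{From admissible noise to a factorization}
\label{app:factor}

\begin{lemma}[Privacy bounds the derivative at long shifts]
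\label{lem:privacy}
Let \(Z\) have finite second moments and be admissible for a single column \(t\)
with \(|t|\leq1\). If \(|u|^2\leq\frac12\log(\eps/\delta)\), then
\[
  \ip t{\nabla F(u)}\leq5\eps+2|t| .
\]
\end{lemma}

\begin{proof}
Let \(\mathcal B=\{y:\ip t{\nabla\phi(y)}>5\eps+|t|^2/2\}\). Since
\(\nabla^2\phi\preceq I\), we have \(\phi(y-t)\leq\phi(y)-5\eps\) on
\(\mathcal B\). The vector \(Y\) is admissible for \(t\), so
\[
  e^{5\eps}\Pr[Y\in\mathcal B]\leq\Pr[Y+t\in\mathcal B]
  \leq e^{3\eps}\Pr[Y\in\mathcal B]+2\delta .
\]
Thus \(\Pr[Y\in\mathcal B]\leq\delta/\eps\). By \eqref{eq:tweedie},
\(\E\ip t{\nabla\phi(Y)}^4\leq\E\ip tG^4=3|t|^4\). Split the expectation in
\eqref{eq:F} according to whether \(Y\in\mathcal B\), and use H\"older's
inequality with exponents \(2,4,4\):
\[
  \ip t{\nabla F(u)}
  \leq5\eps+\tfrac12|t|^2+e^{|u|^2/2}\,3^{1/4}|t|\,(\delta/\eps)^{1/4}
  \leq5\eps+2|t| .
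  \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:factor}]
Since \(A\neq0\), admissibility rules out \(N=0\) almost surely. Add to \(N\) an
independent centered Gaussian with covariance \(\tau I\), where \(\tau>0\) is so
small that both second moments in the statement at most double. We keep the name
\(N\) for the sum. Put \(\eta=e^{-100}\), and recall that \(c_0=e^{-200}\).

\emph{Choice of position.} Minimize
\[
  \Omega(Q)=2\Ent(N+Q^{1/2}G)-(1-\eta)\log\det Q
\]
over the matrices \(Q\succ0\) with \(a_i\T Q^{-1}a_i\leq1\) for all \(i\). This
set is nonempty and relatively closed in the positive definite cone. Adding an
independent vector does not decrease entropy. So if \(Q\) has eigenvalues
\(q_l\), then
\[
  \Omega(Q)\geq\sum_l\bigl[\log(q_l+\tau)-(1-\eta)\log q_l\bigr].
\]
Each summand is bounded below and tends to infinity as \(q_l\to0\) or
\(q_l\to\infty\). A minimizer \(Q\) therefore exists. Set
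\[
  L=Q^{1/2},\qquad R=L^{-1}A,\qquad Z=L^{-1}N,
\]
and use the notation of Section~\ref{sec:smoothing}. The vector \(Z\) is
admissible for \(R\), whose columns have norm at most one. By de Bruijn's
identity,
\[
  \nabla\Omega(Q)=L^{-1}\bigl(\Fish-(1-\eta)I\bigr)L^{-1}.
\]
Adding a positive semidefinite matrix to \(Q\) preserves the constraints. Hence
\(\nabla\Omega(Q)\succeq0\), that is, \(I-\Fish\preceq\eta I\).

Let \(t\) be a nonzero column of \(R\), and put \(u=10t/|t|\). By \eqref{eq:F},
\eqref{eq:mmse} and Cauchy--Schwarz,
\[
  \ip t{\nabla F(u)}=\ip tu-\E\bigl[w_u\ip t{G-\nabla\phi(Y)}\bigr]
  \geq10|t|-e^{50}\sqrt\eta\,|t|=9|t| .
\]
Lemma~\ref{lem:privacy} applies because
\(|u|^2=100\leq\frac12\log(\eps/\delta)\). It gives \(|t|\leq5\eps/7\). This
proves \(\norm R_{1\to2}\leq\eps\). It also shows that no constraint is active
at \(Q\). The gradient therefore vanishes:
\begin{equation}
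  \Fish=(1-\eta)I .
  \label{eq:position}
\end{equation}
By \eqref{eq:mmse}, \(\eta Q\preceq\Cov(N)\). Taking traces gives
\(\frob L^2\leq\eta^{-1}\E|N|^2\).

\emph{The right factor.} Fix \(\mu\) with \(S=S(R,\mu)>0\). Apply
Proposition~\ref{prop:shifts} to \(V=R\) with \(\alpha=\alpha_0\vartheta\), where
\(\alpha_0\leq1/4\) is a constant. By part (a),
\[
  |u|^2\leq\tfrac1{16}\vartheta^2\log_2(2n)\leq\tfrac12\log(\eps/\delta).
\]
Lemma~\ref{lem:privacy}, parts (c) and (d), and \eqref{eq:position} give
\[
  7\eps\geq\E_\mu\ip v{\nabla F(u)}\geq(1-\eta)c\,\alpha S-C\alpha^2S .
\]
For a small enough absolute \(\alpha_0\), this yields
\(S\leq C\eps/\vartheta\).

\emph{The left factor.} Fix \(\nu\) with \(S=S(L\T,\nu)>0\). Let \(v_h\) be row
\(h\) of \(L\), so that \(\ip{v_h}Z=N_h\). Let \(u_h\) be the shifts of
Proposition~\ref{prop:shifts} for \((L\T,\nu)\), with \(\alpha\) to be chosen.
Put \(\hat N=\E[N\mid Y]\). By \eqref{eq:tweedie},
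\(\hat N_h=\ip{v_h}{Z+G-\nabla\phi(Y)}\). Since \(w_u\) is independent of \(Z\),
\eqref{eq:F} and \eqref{eq:position} give
\[
  \E[(w_{u_h}-1)\hat N_h]=\ip{v_h}{u_h-\nabla F(u_h)}
  =\eta\ip{v_h}{u_h}-\ip{v_h}{\nabla F(u_h)-\Fish u_h}.
\]
Average over \(h\sim\nu\), and put \(\bar w=\sum_h\nu_hw_{u_h}\). By part (b),
\(\E\bar w^2\leq2\). Parts (c) and (d) now give
\[
  \eta c\,\alpha S-C\alpha^2S
  \leq\E\bigl[(\bar w+1)\norm{\hat N}_\infty\bigr]
  \leq(1+\sqrt2)\bigl(\E\norm N_\infty^2\bigr)^{1/2},
\]
where the last step uses Cauchy--Schwarz and conditional Jensen. Taking
\(\alpha\) to be a small absolute multiple of \(\eta\) finishes the proof.
\end{proof}

\section{The critical exponents and the lower bounds}
\label{app:lower}

\begin{lemma}[Widths of a product]
\label{lem:product}
If \(A=LR\), then \(W_2(A)\leq C\frob L\,S(R)\) and
\(W_\infty(A)\leq4\,S(L\T)\,S(R)\).
\end{lemma}

\begin{proof}
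Fix \(\mu\). If \(S(R,\mu)=0\), all the widths vanish. Otherwise apply
Lemma~\ref{lem:scales} to \(V=R\), and put \(\lambda_l=\frob{LP_l}\), so that
\(\sum_l\lambda_l^2\leq\frob L^2\). The subspace \(L(E_0+\cdots+E_{j-1})\) has
dimension at most \(d_j=3(2^j-1)\). By \eqref{eq:spread-matrix},
\[
  D_{d_j}(A,\mu)\leq\sum_{l\geq j}\E_\mu|Lv^l|
  \leq\sqrt{\pi/2}\sum_{l\geq j}s_{2^l}\lambda_l .
\]
The sum of \(k^{-2/3}\) over \(d_j\leq k-1<d_{j+1}\) is at most
\(3\cdot2^{j/3}\). Subadditivity of \(x^{2/3}\) and H\"older's inequality give
\begin{align*}
  \sum_kk^{-2/3}D_{k-1}(A,\mu)^{2/3}
  &\leq C\sum_j2^{j/3}\sum_{l\geq j}(s_{2^l}\lambda_l)^{2/3}\\
  &\leq C\sum_l(2^{l/2}s_{2^l})^{2/3}\lambda_l^{2/3}
  \leq C\,S(R,\mu)^{2/3}\frob L^{2/3}.
\end{align*}

For the second bound, fix also \(\nu\) and \(j\). Let \(P\) project onto the
orthogonal complement of the sum of the optimal subspaces for
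\(s_{2^j}(L\T,\nu)\) and \(s_{2^j}(R,\mu)\). Then \(A-LPR\) has rank at most
\(2^{j+1}-2\). Write \(l_h\) for the rows of \(L\) and \(r_i\) for the columns of
\(R\). For all signs \(y_h,z_i\),
\[
  \sum_{h,i}\nu_h\mu_iy_hz_i(LPR)_{hi}
  =\Bigl\langle P\sum_h\nu_hy_hl_h,\ P\sum_i\mu_iz_ir_i\Bigr\rangle
  \leq s_{2^j}(L\T,\nu)\,s_{2^j}(R,\mu).
\]
This bounds \(K_{2^{j+1}-2}(A,\nu,\mu)\). The sum of \(k^{-1/2}\) over
\(2^{j+1}-2\leq k-1<2^{j+2}-2\) is at most \(2\cdot2^{j/2}\). Cauchy--Schwarz in
\(j\) completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Assume \(A\neq0\), and let \(\M\) be private. Combine Lemma~\ref{lem:reduction},
Theorem~\ref{thm:factor} and Lemma~\ref{lem:product}. Apply the last of these
also to \(A\T=R\T L\T\), using \(\frob R\leq\eps\sqrt n\). We obtain
\[
  \frac{\vartheta W_2(A)}\eps\leq C(\err_2(\M)+\zeta_2),
  \qquad
  \max\Bigl\{\frac{\vartheta W_\infty(A)}\eps,\frac{W_2(A\T)}{\eps\sqrt n}\Bigr\}
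  \leq C(\err_\infty(\M)+\zeta_\infty).
\]
Point masses show that \(W_p(A)\geq\max_i\norm{a_i}_p\) for
\(p\in\{2,\infty\}\). Also \(\vartheta\geq n^{-1/2}\) and
\(e^{-\eps B/2}\leq(n+1)^{-C_0/2}\). For a large enough absolute \(C_0\), each
term \(C\zeta_p\) is therefore at most half of the corresponding left side.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:spectral}]
Take \(\mu\) and \(\nu\) uniform. Fix \(q\leq\rank A\), and let \(d\geq q\) be
the number of singular values that are at least \(\sigma_q\). Let
\(U\Sigma V\T\) be the corresponding part of the singular value decomposition.
The rows \(x_i\in\R^d\) of \(V\) satisfy
\[
  x_i=\Sigma^{-1}U\T a_i,\qquad \sum_ix_ix_i\T=I,\qquad
  |x_i|^2\leq\kappa d/n .
\]
Hence \(\frac1n\sum_i|x_i|\geq\sqrt{d/(\kappa n)}\), while
\(\frac1n\sum_i|Px_i|\leq\sqrt{k/n}\) for every orthogonal projection \(P\) of
rank at most \(k\). The map \(\Sigma^{-1}U\T\) has norm \(1/\sigma_q\), so
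\[
  D_k(A,\mu)\geq\frac{\sigma_q}{\sqrt n}\bigl(\sqrt{d/\kappa}-\sqrt k\bigr)
  \geq\sigma_q\sqrt{\frac q{4\kappa n}}
  \qquad\text{for }k=\lfloor q/(4\kappa)\rfloor .
\]
Each \(k\) arises from at most \(4\kappa+1\) values of \(q\), all at least
\(k+1\). Summing over \(q\) gives
\(W_2(A)\gtrsim_\kappa\norm\sigma_{1,2/3}/\sqrt n\).

If \(A\) is doubly incoherent, the same argument gives
\(W_2(A\T)\gtrsim_\kappa\norm\sigma_{1,2/3}/\sqrt m\). Moreover, the rows
\(y_h\) of \(U\) satisfy \(|y_h|^2\leq\kappa d/m\). Let \(\rank A'\leq q/2\), and
let \(P\) project \(\R^d\) onto the kernel of \(A'V\). Then
\[
  \sum_{h,i}(A-A')_{hi}\ip{Py_h}{Px_i}
  =\tr\bigl(PU\T(A-A')VP\bigr)=\tr(P\Sigma)\geq d\sigma_q/2 .
\]
Grothendieck's inequality gives
\(K_{\lfloor q/2\rfloor}(A,\nu,\mu)\geq\sigma_q/(4\kappa\sqrt{mn})\). Summing
over \(q\) gives \(W_\infty(A)\gtrsim_\kappa\norm\sigma_{1,1/2}/\sqrt{mn}\). Now
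apply Theorem~\ref{thm:main}.
\end{proof}

\section{Matching upper bounds}
\label{app:upper}

Suppose that independent unbiased releases of the summands of a workload have
errors \(\err_2\leq\gamma_j/\eps_j\) at pure budgets \(\eps_j\). Choosing
\(\eps_j\propto\gamma_j^{2/3}\) with \(\sum_j\eps_j=\eps\) gives an
\(\eps\)-differentially private release of the sum with
\begin{equation}
  \err_2\leq\eps^{-1}\Bigl(\sum_j\gamma_j^{2/3}\Bigr)^{3/2}.
  \label{eq:budget}
\end{equation}
Zero summands are omitted here and below.

We also use the factorization \(L=\lambda U\Sigma^{1/2}\),
\(R=\lambda^{-1}\Sigma^{1/2}V\T\) of a \(\kappa\)-incoherent matrix
\(U\Sigma V\T\), with \(\lambda^2=\kappa\norm\sigma_{1,1}/n\). It satisfies
\begin{equation}
  \norm R_{1\to2}\leq1,\qquad
  \frob L=\sqrt{\kappa/n}\,\norm\sigma_{1,1}.
  \label{eq:sqrt}
\end{equation}
In the doubly incoherent case it also satisfies
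\(\norm L_{2\to\infty}\leq\kappa\norm\sigma_{1,1}/\sqrt{mn}\).

\begin{lemma}[Euclidean sensitivity under pure privacy]
\label{lem:sparse}
Let \(A=LR\) with \(\norm R_{1\to2}\leq1\), and let \(0<p\leq1/2\). Let \(\xi\)
have independent coordinates, each standard Laplace with probability \(p\) and
zero otherwise. For \(\tau=C\eps^{-1}\sqrt{\log(1/p)}\), the mechanism
\(Ax+\tau(LG+A\xi)\) is \(\eps\)-differentially private, and
\[
  \err_2^2=\tau^2\bigl(\frob L^2+2p\frob A^2\bigr).
\]
If \(\delta>0\) and \(\tau=\eps^{-1}\sqrt{8\log(\eps/\delta)}\), then
\(Ax+\tau LG\) is \((\eps,\delta)\)-differentially private.
\end{lemma}

\begin{proof}
The error formula follows from independence. The first output is a function of
\(R(x/\tau+\xi)+G\). Fix \(i\) and let \(r=Re_i\). Write \(G=gr+G'\), with
independent \(g\sim N(0,1)\) and \(G'\sim N(0,I-rr\T)\). With the other counts
fixed, the output is a post-processing of \(x_i/\tau+\xi_i+g\).

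The density of \(\xi_i+g\) is \(f=(1-p)\varphi+pf_1\), where \(\varphi\) is the
Gaussian density and \(f_1\) is its convolution with the Laplace density. We
have \(|f_1'|\leq f_1\), and hence \(f_1(y)\geq ce^{-|y|}\). It follows that
\(|y|\varphi(y)\leq pf_1(y)\) for \(|y|\geq y_0=C\sqrt{\log(1/p)}\). Thus
\(|f'|\leq(y_0+2)f\) everywhere, which proves pure privacy.

Without \(\xi\), the privacy loss of the scalar release is distributed as
\(\ell=g/\tau+1/(2\tau^2)\). The second claim follows from
\[
  \E(1-e^{\eps-\ell})_+\leq\E(g/\tau-\eps/2)_+
  \leq\tau^{-1}e^{-\eps^2\tau^2/8}\leq\delta .
  \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tight}]
The matrices in (a) are \(2\)-incoherent, and those in (c) are doubly
\(1\)-incoherent. So Theorem~\ref{thm:spectral} gives all the lower bounds. For
the upper bounds let \(J=\lceil\log_2n\rceil\).

\emph{Part (a).} Index the columns by \(0,\ldots,n-1\), and let \(\pi_j(i)\) be
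\(i\) rounded down to a multiple of \(2^{J-j}\). Then
\[
  a_i=a_0+\sum_{j=1}^J\bigl(a_{\pi_j(i)}-a_{\pi_{j-1}(i)}\bigr).
\]
Count \(a_0\) as term \(0\), and let \(r_j\) be the largest norm of term \(j\).
That term depends only on \(\pi_j(i)\). Add Laplace noise of scale \(1/\eps_j\)
to the total count in each of the at most \(2^j\) fibers of \(\pi_j\). This
releases the \(j\)-th summand with squared error at most
\(2\cdot2^jr_j^2/\eps_j^2\).

The \(k\)-th Fourier vector has entries bounded by \(\sqrt{2/n}\), and its
consecutive entries differ by at most \(\sqrt{2/n}\,\pi k/n\). Therefore
\[
  2^jr_j^2\leq\frac{C2^j}n\sum_k\sigma_k^2\min\{1,k^24^{-j}\}
  \leq\frac Cn\sum_l2^{-|j-l|}(2^l\sigma_{2^l})^2 .
\]
Take cube roots, use subadditivity, and sum over \(j\). Since
\(\sum_l(2^l\sigma_{2^l})^{2/3}\leq C\norm\sigma_{1,2/3}^{2/3}\), the bound
\eqref{eq:budget} gives \eqref{eq:law}.

\emph{Part (b).} For \(0\leq j\leq J\), put \(k_j=\lceil n2^{-j}\rceil\) and
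\(b_j=k_j\sigma_{k_j}\). Assign each singular space to the least \(j\) for which
its singular value is at most \(\sigma_{k_j}\). The spaces assigned to \(j\)
have total dimension at most \(2k_j\).

Let \(I_s=\{j\leq J:2^s\leq j+1<2^{s+1}\}\) and \(M_s=\sum_{j\in I_s}b_j\). Let
\(A_s\) be the part of \(A\) on the spaces assigned to \(I_s\). It is
\(\kappa\)-incoherent, its trace norm is at most \(2M_s\), and
\[
  \frob{A_s}^2\leq\sum_{j\in I_s}\frac{2b_j^2}{k_j}
  \leq\frac{2^{2^{s+1}}M_s^2}n .
\]
Apply Lemma~\ref{lem:sparse} to \(A_s\), with \eqref{eq:sqrt} and
\(p=2^{-2^{s+1}}\). At budget \(\eps_s\), the error is at most
\(C\sqrt{\kappa/n}\,2^{s/2}M_s/\eps_s\).

For \(s\geq1\) with \(I_s\) nonempty, the hypothesis gives
\(M_s\leq\Lambda2^s\min_{j\in I_{s-1}}b_j\). Hence
\[
  (2^{s/2}M_s)^{2/3}\leq2\Lambda^{2/3}\sum_{j\in I_{s-1}}b_j^{2/3}.
\]
Finally, \(M_0=b_0\) and \(\sum_jb_j^{2/3}\leq C\norm\sigma_{1,2/3}^{2/3}\). Now
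use \eqref{eq:budget}.

\emph{Part (c).} Level \(0\) of the Haar basis is the all-ones vector. Level
\(j\geq1\) consists of \(2^{j-1}\) vectors with disjoint supports and entries in
\(\{0,\pm1\}\). Put \(\beta_0=\lambda_0/n\) and \(\beta_j=2^{j-1}\lambda_j/n\)
for \(j\geq1\). This sequence is nonincreasing.

Add Laplace noise of scale \(1/\eps_j\) to the inner products of \(x\) with the
level-\(j\) vectors, where \(\eps_j\propto\sqrt{\beta_j}\) and
\(\sum_j\eps_j=\eps\). The error in coordinate \(h\) of the reconstructed answer
is \(\sum_j\chi_j\xi_{j,h}\). Here \(\chi_j=\beta_j/\eps_j\) is nonincreasing,
and for fixed \(h\) the \(\xi_{j,h}\) are independent standard Laplace
variables. As \(h\) varies, there are at most \(2^l\) distinct sums
\(\sum_{j\leq l}\xi_{j,h}\). An exponential moment bound gives
\(\E\max_h|\sum_{j\leq l}\xi_{j,h}|\leq C(l+1)\). Summation by parts yields
\[
  \err_\infty\leq C\sum_j\chi_j
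  =\frac C\eps\Bigl(\sum_j\sqrt{\beta_j}\Bigr)^2
  \leq\frac{C\norm\sigma_{1,1/2}}{\eps n}.
\]

\emph{Part (d).} The factorization \eqref{eq:sqrt} has
\(\norm L_{2\to\infty}\lesssim\log(n+1)\). Use the Gaussian mechanism of
Lemma~\ref{lem:sparse} if \(\vartheta<1\), and the pure mechanism with
\(p=1/(n+1)\) otherwise. In both cases
\(\tau\lesssim\eps^{-1}\vartheta\sqrt{\log(n+1)}\). Every entry of \(A\) is at
most \(\norm L_{2\to\infty}\) in modulus, and \(\E\norm\xi_1\leq1\). Therefore
\[
  \frac{\err_2^2}n\leq3\tau^2\norm L_{2\to\infty}^2,
  \qquad
  \err_\infty\leq\tau\norm L_{2\to\infty}\bigl(\sqrt{2\log(2n)}+1\bigr).
\]
These are the stated orders.
\end{proof}

\end{document}
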